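# Resilient Averaging of Momentums Made Easier by a Noise-Free Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SGD tolerates Byzantine workers when the honest workers send momentums and the server aggregates them robustly. Farhadkhani, Guerraoui, Gupta, Pinot and Stephan (2022) proved this for every *resilient averaging* rule, assuming only a smooth loss and unbiased gradients of bounded variance. The standard proof tracks how far the honest momentums are from each other and from the true gradient, and then couples these estimates with the loss in a Lyapunov function.

We prove the same theorem in about a page, by comparing the server's update with the momentum that a worker would hold if its gradients had no noise. The proof consists of one variance computation and one deterministic descent inequality. It keeps the original algorithm, hypotheses and parameters, and its bound is smaller by a factor of at least four.

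## 1 Introduction

In distributed learning, a server trains a model using stochastic gradients supplied by many workers. If the server averages what it receives, a single *Byzantine* worker, that is, one sending arbitrary vectors, can control the training (Blanchard et al., 2017). The usual defence combines a robust aggregation rule at the server with momentum at the workers (El-Mhamdi et al., 2021; Karimireddy et al., 2021).

Farhadkhani et al. (2022) gave a general guarantee for this defence in their framework RESAM (resilient averaging of momentums). Their main theorem shows that any rule satisfying one geometric condition yields an expected squared gradient norm of order $1/\sqrt T$ after $T$ steps.

Their proof takes four lemmas and a Lyapunov analysis. The difficulty is a feedback loop. The decrease of the loss depends on the *deviation* of the honest momentums from the current gradient. The deviation depends on the previous update, which in turn depends on the gradient, the earlier deviation and the attack. We show that the deviation need not be estimated at all.

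### 1.1 Our Contributions

We give a self-contained proof of Theorem 1 of Farhadkhani et al. (2022), built on two objects.

(a) The **noise-free momentum** $v_t$ is the moving average of the true gradients along the actual trajectory. Each honest momentum equals $v_t$ plus a sum of orthogonal noise terms. The server's update is therefore close to $v_t$, wherever the attack has led the trajectory.

(b) The **virtual iterate** $y_t$ is the model shifted by a multiple of $v_{t-1}$. It moves along the true gradient plus the error from (a), so the usual analysis of inexact gradient descent applies to it.

**Byzantine resilience.** We recover the theorem with its exact learning rate, momentum coefficient and condition on $T$. The leading constant drops from $2$ to $1/2$, and the higher-order term disappears.

**Technical significance.** The two halves of the proof are independent. The probabilistic half uses neither smoothness nor the learning rate. The optimization half is deterministic and involves neither workers nor aggregation. There is no deviation recursion to derive and no Lyapunov weight to tune.

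### 1.2 Closely Related Work

**Proofs of Byzantine resilience.** Karimireddy et al. (2021) combine a bound on the aggregation error, a descent bound and a recursion for the deviation. Farhadkhani et al. (2022) and Allouah et al. (2023) use this scheme for other robustness criteria. Otsuka et al. (2026, Appendix C.1) give an alternative analysis through a virtual iterate, obtained by replacing the latest aggregate with the average honest momentum. All of these analyses are organized around that average. In particular, the virtual iterate of Otsuka et al. still moves along a momentum, whereas ours moves along a gradient (see Section 4.2).

**Momentum without adversaries.** Our tools come from this literature.

- The comparison of a momentum with its noise-free version, and the resulting variance bound, are Lemma 1 of Liu et al. (2020). Cutkosky and Mehta (2020) use a similar computation.
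- Removing momentum by shifting the iterate goes back to Ghadimi et al. (2015). Yan et al. (2018), Yu et al. (2019) and Liu et al. (2020) use it for non-convex SGD. Bounding the shift by convexity is also standard (e.g., Yu et al., 2019). A shift of this classical kind appears in the Byzantine setting in the analysis of Byrd-NAFL (2025), under a different resilience condition.
- Our descent step follows the analyses of error feedback (Karimireddy et al., 2019) and of biased gradients (Ajalloeian and Stich, 2020).

What is new, to our knowledge, is to build the shift from the noise-free momentum instead of the update actually performed, and so to reduce the Byzantine theorem to a deterministic inequality.

### 1.3 Paper Outline

Section 2 recalls the setting, and Section 3 defines the two objects above. Section 4 states the theorem and compares the proofs. Section 5 discusses further connections. Appendices A and B contain the complete proof. Appendix C, which the main proof does not use, treats non-identical workers.

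## 2 Problem Statement

A server and $n$ workers seek a critical point of a differentiable function $Q:\mathbb R^d\to\mathbb R$ with finite minimum $Q^*$. At most $f<n$ workers are Byzantine. We fix a set $\mathcal H$ of $h:=n-f$ honest workers, and a bar denotes an average over $\mathcal H$. All norms are Euclidean.

### 2.1 Distributed SGD with Momentum

The algorithm takes an initial point $\theta_1$, a learning rate $\gamma$, a momentum coefficient $\beta\in[0,1)$ and an aggregation rule $F$. At step $t=1,\dots,T$, each honest worker $i$ sends

$$
m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)\big(\nabla Q(\theta_t)+u_t^{(i)}\big),\qquad m_0^{(i)}=0, \tag{1}
$$

where $u_t^{(i)}$ is its gradient noise. The Byzantine messages are arbitrary and may depend on the honest ones. The server then sets

$$
\theta_{t+1}=\theta_t-\gamma R_t,\qquad R_t:=F\big(m_t^{(1)},\dots,m_t^{(n)}\big). \tag{2}
$$

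The output is $\widehat\theta=\theta_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$ and independent of the run.

### 2.2 Classical Assumptions

**Assumption 1 (Smoothness).** The gradient $\nabla Q$ is $L$-Lipschitz.

Integrating the gradient along a segment gives the usual consequence

$$
Q(y')\le Q(y)+\langle\nabla Q(y),y'-y\rangle+\tfrac L2\|y'-y\|^2. \tag{3}
$$

**Assumption 2 (Noise).** Conditionally on the history before step $t$, the vectors $u_t^{(i)}$, $i\in\mathcal H$, are independent, have mean zero, and have expected squared norm at most $\sigma^2$.

This is the model of Farhadkhani et al., who invoke independence across workers in the proofs of their Lemmas 1 and 3.

### 2.3 Byzantine Resilience

Both definitions below are due to Farhadkhani et al. (2022).

**Definition 1.** An algorithm is *$(f,\epsilon)$-resilient* if $\mathbb E\|\nabla Q(\widehat\theta)\|^2\le\epsilon$ whenever at most $f$ workers are Byzantine.

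**Definition 2.** A rule $F$ is *$(f,\lambda)$-resilient averaging* if, for all $x_1,\dots,x_n\in\mathbb R^d$ and every set $S$ of $n-f$ indices,

$$
\Big\|F(x_1,\dots,x_n)-\frac1{|S|}\sum_{i\in S}x_i\Big\|\le\lambda\max_{i,j\in S}\|x_i-x_j\|.
$$

## 3 Noise-Free Momentum

The following sequences are used only in the analysis. We write $G_t:=\nabla Q(\theta_t)$.

### 3.1 The Reference Vector

Define

$$
v_t:=\beta v_{t-1}+(1-\beta)G_t,\qquad v_0:=0. \tag{4}
$$

The gradients are taken at the actual iterates, so $v_t$ is random and depends on the attack. It is, however, common to all honest workers, and it cancels from the differences in Definition 2. With the *error* $e_t:=R_t-v_t$, the update (2) reads

$$
\theta_{t+1}=\theta_t-\gamma(v_t+e_t). \tag{5}
$$

### 3.2 The Virtual Iterate

Define

$$
y_t:=\theta_t-\frac{\gamma\beta}{1-\beta}\,v_{t-1}. \tag{6}
$$

This is where (4)–(5) would come to rest if all gradients and errors vanished from step $t$ on. A new gradient contributes to all later steps, with weights $(1-\beta)\beta^k$ that sum to one. A new error contributes to a single step, with weight one. Both therefore move the resting point in the same way: $y_{t+1}=y_t-\gamma(G_t+e_t)$.

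## 4 General Convergence Theorem

### 4.1 Formal Statements

We keep the constants of Farhadkhani et al. (2022):

$$
a_o:=4\Big(2\big(Q(\theta_1)-Q^*\big)+\frac1{8L}\|\nabla Q(\theta_1)\|^2\Big),\qquad a_1:=6912L,\qquad a_2:=288L.
$$

As in their statement, the formulas presuppose $L,\sigma,\lambda>0$.

> **Theorem 1.** Let Assumptions 1 and 2 hold, and let $F$ be $(f,\lambda)$-resilient averaging. Run (1)–(2) with
> $$
> T\ge\frac{a_oL}{12\sigma^2\lambda^2h},\qquad
> \gamma=\sqrt{\frac{a_oh}{a_1\lambda^2h^2+a_2}}\;\frac1{\sigma\sqrt T},\qquad
> \beta=\sqrt{1-24\gamma L},
> $$
> where $h=n-f$. Then
> $$
> \mathbb E\|\nabla Q(\widehat\theta)\|^2\le\frac12\sqrt{\Big(a_1\lambda^2h+\frac{a_2}h\Big)\frac{a_o\sigma^2}T}.
> $$

The original theorem has the same hypotheses. Its bound is twice the same square root, plus a nonnegative term of order $T^{-3/2}$. It therefore follows from Theorem 1.

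*Idea of the Proof.* Orthogonality of the noises shows that $\mathbb E\|e_t\|^2$ is at most of order $1-\beta$. Descent along $y_t$ bounds $\sum_t\|G_t\|^2$ in terms of the initial gap, $\sum_t\|e_t\|^2$, and a small multiple of $\sum_t\|v_t\|^2$. A moving average cannot increase a sum of squares, so the last term is absorbed. The details are in Appendices A and B.

The resilience guarantee of Farhadkhani et al. can be read off by treating $a_o$ and $L$ as constants.

**Corollary 1.** In the setting of Theorem 1, the algorithm is $(f,\epsilon)$-resilient with

$$
\epsilon\in\mathcal O\left(\sqrt{\frac{\sigma^2}T\Big(\frac1{n-f}+\lambda^2(n-f)\Big)}\right).
$$

### 4.2 Analysis & Discussion

**Comparison of proofs.** The table shows what becomes of each step of the original argument.

| Farhadkhani et al. (2022) | This paper |
|---|---|
| Drift recursion and aggregation error (their Lemmas 1 and 2) | Pythagoras' theorem and Definition 2 |
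| Deviation recursion, coupled to the gradient, the noise and the attack (their Lemma 3) | Not needed; we use only $\sum_t\lVert v_t\rVert^2\le\sum_t\lVert G_t\rVert^2$ |
| Descent at $\theta_t$ (their Lemma 4) | Descent at $y_t$ |
| Choice of a Lyapunov weight and estimation of three coefficients | One term moved to the left-hand side |
| Estimate of the initial deviation | Not needed, since $y_1=\theta_1$ |

**Choice of the virtual iterate.** The classical shift of Ghadimi et al. (2015) is $\theta_t+\frac\beta{1-\beta}(\theta_t-\theta_{t-1})$. Under (5), its increment is

$$
-\gamma\Big(G_t+\frac{e_t-\beta e_{t-1}}{1-\beta}\Big).
$$

Errors of alternating sign are magnified by a factor of order $1/(1-\beta)$, which undoes the variance reduction from momentum.

In our notation, the sequence of Otsuka et al. (2026) is $\theta_{t-1}-\gamma\overline m_{t-1}$, with increment $-\gamma(\overline m_t+R_{t-1}-\overline m_{t-1})$. It does not magnify errors, but $\overline m_t$ must still be related to the gradient. The sequence (6) removes the momentum and leaves the errors unchanged.

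**Tightness of the reduction.** With the parameters of Theorem 1, Lemma 2 below gives $\sum_t\|G_t\|^2\le C+\frac{72}{71}\sum_t\|e_t\|^2$ for arbitrary errors and any number of steps. Here $C$ depends only on $\gamma$ and the initial gap. The factor $72/71$ cannot be replaced by any number below $1$. Indeed, the errors $e_t=-v_t$ freeze the model, and then $\|e_t\|\le\|G_1\|=\|G_t\|$ for all $t$.

## 5 Additional Related Work & Discussion

**Inexact gradients.** Gaucher et al. (2026) reduce robust aggregation of full gradients to optimization with an inexact oracle. Our reduction is in the same spirit, for stochastic gradients and worker momentum. In the language of control theory, Lemma 2 is an $\ell_2$-gain bound. See Gürbüzbalaban et al. (2025) for such bounds for momentum methods with errors in the gradients.

**Non-identical workers.** Allouah et al. (2023) and Ruan et al. (2026) let the honest workers have different losses. The brevity of our proof does not depend on excluding this case. Appendix C treats it with Lemma 2 unchanged.

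**Scope.** Like the original theorem, our argument uses constant $\gamma$ and $\beta$. It does not change the order of the bound in $n$, $f$, $\lambda$ or $T$.

## References

- Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R. and Stephan, J. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023. arXiv:2302.01772.
- Blanchard, P., El Mhamdi, E. M., Guerraoui, R. and Stainer, J. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.
- Byrd-NAFL. Preprint on Byzantine-robust federated learning with Nesterov's momentum. arXiv:2511.02657, 2025.
- Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.
- El-Mhamdi, E.-M., Guerraoui, R. and Rouault, S. Distributed momentum for Byzantine-resilient stochastic gradient descent. *ICLR*, 2021.
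- Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R. and Stephan, J. Byzantine machine learning made easy by resilient averaging of momentums. *ICML*, 2022. arXiv:2205.12173.
- Gaucher, R., Dieuleveut, A. and Hendrikx, H. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.
- Ghadimi, E., Feyzmahdavian, H. R. and Johansson, M. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.
- Gürbüzbalaban, M., Syed, Y. and Aybat, N. S. Accelerated gradient methods with biased gradient estimates: Risk sensitivity, high-probability guarantees, and large deviation bounds. arXiv:2509.13628, 2025.
- Karimireddy, S. P., He, L. and Jaggi, M. Learning from history for Byzantine robust optimization. *ICML*, 2021. arXiv:2012.10333.
- Karimireddy, S. P., Rebjock, Q., Stich, S. U. and Jaggi, M. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019. arXiv:1901.09847.
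- Liu, Y., Gao, Y. and Yin, W. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020. arXiv:2007.07989.
- Otsuka, K., Meyer, M., Takezawa, Y., Yamada, M. and Koloskova, A. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.
- Ruan, B., Wang, X. and Liu, Y.-F. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.
- Yan, Y., Yang, T., Li, Z., Lin, Q. and Yang, Y. A unified analysis of stochastic momentum methods for deep learning. *IJCAI*, 2018.
- Yu, H., Jin, R. and Yang, S. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. *ICML*, 2019.

## Appendix A. Skeleton of the Proof of Theorem 1

We write $\Delta:=Q(\theta_1)-Q^*$. Sums over $t$ run from $1$ to $T$, and sums over $i$ run over $\mathcal H$. The first lemma bounds the error.

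**Lemma 1.** Let Assumption 2 hold and let $F$ be $(f,\lambda)$-resilient averaging. Then, for every $t$,

$$
\mathbb E\|e_t\|^2\le\Big(4\lambda^2h+\frac2h\Big)(1-\beta)\sigma^2.
$$

The second lemma bounds the effect of the error. It involves no randomness.

**Lemma 2.** Let Assumption 1 hold, and let $\gamma>0$ and $\beta\in[0,1)$ satisfy $r:=\frac{\gamma L}{1-\beta}\le\frac12$. For arbitrary vectors $e_1,\dots,e_T$, the recursion (4)–(5) satisfies

$$
(1-2r^2)\sum_t\|G_t\|^2\le\frac{2\Delta}\gamma+\sum_t\|e_t\|^2.
$$

## Appendix B. Proofs of the Formal Statements

### B.1 Proof of Lemma 1

Subtracting (4) from (1) gives, for $i\in\mathcal H$,

$$
z_t^{(i)}:=m_t^{(i)}-v_t=(1-\beta)\sum_{s=1}^t\beta^{t-s}u_s^{(i)}.
$$

By Assumption 2, $\mathbb E\langle u_s^{(i)},u_{s'}^{(j)}\rangle=0$ unless $(s,i)=(s',j)$. The squared weights sum to at most $\frac{(1-\beta)^2}{1-\beta^2}\le1-\beta$. Hence

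$$
\mathbb E\|z_t^{(i)}\|^2\le(1-\beta)\sigma^2,\qquad \mathbb E\|\overline z_t\|^2\le\frac{(1-\beta)\sigma^2}h. \tag{7}
$$

Now $e_t=(R_t-\overline m_t)+\overline z_t$ and $m_t^{(i)}-m_t^{(j)}=z_t^{(i)}-z_t^{(j)}$. Definition 2 with $S=\mathcal H$, and two uses of $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, give

$$
\|e_t\|^2\le2\lambda^2\max_{i,j\in\mathcal H}\|z_t^{(i)}-z_t^{(j)}\|^2+2\|\overline z_t\|^2\le4\lambda^2\sum_i\|z_t^{(i)}\|^2+2\|\overline z_t\|^2.
$$

Take expectations and apply (7). ∎

### B.2 Proof of Lemma 2

By convexity, $\|v_t\|^2\le\beta\|v_{t-1}\|^2+(1-\beta)\|G_t\|^2$. Summing over $t$ and using $v_0=0$, we get

$$
\sum_t\|v_{t-1}\|^2\le\sum_t\|v_t\|^2\le\sum_t\|G_t\|^2. \tag{8}
$$

Put $p_t:=G_t+e_t$. The virtual iterate (6) satisfies $y_1=\theta_1$ and

$$
y_{t+1}-y_t=-\gamma(v_t+e_t)-\frac{\gamma\beta}{1-\beta}(v_t-v_{t-1})=-\gamma\Big(\frac{v_t-\beta v_{t-1}}{1-\beta}+e_t\Big)=-\gamma p_t.
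$$

Write $\nabla Q(y_t)=G_t+b_t$. By Assumption 1, $\|b_t\|\le L\|y_t-\theta_t\|\le r\|v_{t-1}\|$. Since $\gamma L\le r\le\frac12$, inequality (3) gives

$$
\begin{aligned}
\frac2\gamma\big(Q(y_t)-Q(y_{t+1})\big)
&\ge2\langle G_t+b_t,p_t\rangle-\tfrac12\|p_t\|^2\\
&=\big(2\langle G_t,p_t\rangle-\|p_t\|^2\big)+\big(2\langle b_t,p_t\rangle+\tfrac12\|p_t\|^2\big)\\
&=\big(\|G_t\|^2-\|e_t\|^2\big)+\big(\tfrac12\|p_t+2b_t\|^2-2\|b_t\|^2\big)\\
&\ge\|G_t\|^2-\|e_t\|^2-2r^2\|v_{t-1}\|^2.
\end{aligned}
$$

Sum over $t$. The left-hand side telescopes to at most $2\Delta/\gamma$, and (8) bounds the last term. ∎

### B.3 Proof of Theorem 1

It remains to substitute the parameters. If $a_o=0$, then $\theta_1$ is critical and $\gamma=0$, so the claim is trivial. Otherwise, put

$$
A:=a_1\lambda^2h+\frac{a_2}h,\qquad M:=\sqrt{\frac{Aa_o\sigma^2}T}.
$$

Then $\gamma^2=a_o/(A\sigma^2T)$, so that $a_o/(\gamma T)=A\sigma^2\gamma=M$.

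Since $A>6912L\lambda^2h$, the condition on $T$ gives

$$
(24\gamma L)^2<\frac{a_oL}{12\sigma^2\lambda^2hT}\le1.
$$

Thus $\beta\in(0,1)$. From $24\gamma L=(1-\beta)(1+\beta)$ we obtain $1-\beta\le24\gamma L$ and $r\le\frac1{12}$.

Apply Lemma 2 to each realization of the run, divide by $T$, take expectations and use Lemma 1:

$$
\frac{71}{72}\,\mathbb E\|\nabla Q(\widehat\theta)\|^2
\le\frac{2\Delta}{\gamma T}+\Big(96L\lambda^2h+\frac{48L}h\Big)\sigma^2\gamma
\le\frac{a_o}{4\gamma T}+\frac{A\sigma^2\gamma}6=\frac5{12}M.
$$

Therefore $\mathbb E\|\nabla Q(\widehat\theta)\|^2\le\frac{30}{71}M\le\frac12M$. ∎

## Appendix C. Extension to Non-Identical Workers

Suppose that worker $i\in\mathcal H$ uses $\nabla Q_i$ in place of $\nabla Q$ in (1), where $Q=\frac1h\sum_iQ_i$ and

$$
\frac1h\sum_i\|\nabla Q_i(\theta)-\nabla Q(\theta)\|^2\le\zeta^2+B^2\|\nabla Q(\theta)\|^2\quad\text{for all }\theta.
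$$

Suppose also that $F$ is $(f,\kappa)$-robust in the sense of Allouah et al. (2023). This means that for all inputs and every set $S$ of $h$ indices, with $\overline x_S$ the mean over $S$,

$$
\|F(x_1,\dots,x_n)-\overline x_S\|^2\le\frac\kappa h\sum_{i\in S}\|x_i-\overline x_S\|^2.
$$

**Proposition 1.** In this setting, let Assumptions 1 and 2 hold, and let $\gamma,\beta,r$ be as in Lemma 2. If $\eta>0$ and $c:=1-2r^2-(1+\eta)\kappa B^2>0$, then

$$
c\;\mathbb E\|\nabla Q(\widehat\theta)\|^2\le\frac{2\Delta}{\gamma T}+(1+\eta)\kappa\zeta^2+2\Big(1+\frac1\eta\Big)\Big(\kappa+\frac1h\Big)(1-\beta)\sigma^2.
$$

*Proof.* Now $m_t^{(i)}=v_t+w_t^{(i)}+z_t^{(i)}$. Here $z_t^{(i)}$ is the same weighted sum of noises as in B.1, and $w_t^{(i)}$ is defined by (4) with $\nabla Q_i(\theta_t)-G_t$ in place of $G_t$. In particular, $\overline w_t=0$.

Let $W_t$ and $Z_t$ be the root mean squares over $\mathcal H$ of $\|w_t^{(i)}\|$ and $\|z_t^{(i)}\|$. The mean squared distance of the honest momentums to $\overline m_t$ is at most their mean squared distance to $v_t$, which is at most $(W_t+Z_t)^2$. Hence $\|e_t\|\le\sqrt\kappa\,(W_t+Z_t)+\|\overline z_t\|$, and Young's inequality gives

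$$
\|e_t\|^2\le(1+\eta)\kappa W_t^2+2\Big(1+\frac1\eta\Big)\big(\kappa Z_t^2+\|\overline z_t\|^2\big).
$$

The argument for (8), applied to each $w^{(i)}$, gives $\sum_tW_t^2\le T\zeta^2+B^2\sum_t\|G_t\|^2$. Insert both bounds in Lemma 2 and move the $B^2$ term to the left. Then divide by $T$, take expectations and apply (7). ∎

When $\kappa B^2<1$, one may take

$$
r^2=\frac{1-\kappa B^2}8,\qquad \eta=\frac{1-\kappa B^2}4,\qquad 1-\beta=\frac1{\sqrt T},\qquad \gamma=\frac r{L\sqrt T}.
$$

Then $c\ge(1-\kappa B^2)/2$, and for fixed problem parameters

$$
\mathbb E\|\nabla Q(\widehat\theta)\|^2\le\frac{3\kappa\zeta^2}{1-\kappa B^2}+\mathcal O\big(T^{-1/2}\big).
$$

The rate in $T$ and the order of the limiting error match Corollary 3.5 of Ruan et al. (2026).
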